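# Regularization Paths of Convex Linear Models Are Differentiable Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based hyperparameter selection requires the solution of the inner problem to be differentiable in the hyperparameters, at least almost everywhere. Bertrand et al. (2022) asked whether this holds for non-smooth convex inner problems. We settle the question. In general the answer is no: every positive continuous function on a compact interval is a coordinate of the $\ell_1$ path of a $C^\infty$ strictly convex loss in two variables. For linear models the answer is yes. If the objective is a weighted sum of arbitrary univariate convex functions of affine forms, with weights and forms analytic in the hyperparameters, then the minimum-norm solution is differentiable almost everywhere. No smoothness, strong convexity, uniqueness, non-degeneracy or definability is needed. We deduce an implicit differentiation formula and a hypergradient algorithm that does not rely on support identification. For ordinary regularization weights, we also bound the length of the path independently of the loss and the penalty.

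## 1 Introduction

Many estimators minimize a convex objective that depends on hyperparameters $\lambda\in\mathbb R^r$. Bertrand et al. (2022) study inner problems of the form
$$\hat\beta(\lambda)\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ f(\beta)+\sum_{j=1}^p g_j(\beta_j,\lambda),\tag{1}$$
where $f$ is convex with Lipschitz gradient and each $g_j(\cdot,\lambda)$ is convex. They select $\lambda$ by gradient descent on $\mathcal L(\lambda)=\mathcal C(\hat\beta(\lambda))$, for a $C^1$ criterion $\mathcal C$ such as a hold-out loss. The *hypergradient* is $\nabla\mathcal L=\hat{\mathcal J}^\top\nabla\mathcal C(\hat\beta)$, where $\hat{\mathcal J}$ is the Jacobian of the *regularization path* $\lambda\mapsto\hat\beta(\lambda)$.

The method presupposes that $\hat{\mathcal J}$ exists almost everywhere. Bertrand et al. (2022, Sec. 3.1) observe that this is known for the Lasso and the SVM, and leave the general case open. Their theorems assume a continuously differentiable path, together with non-degeneracy, restricted injectivity and local $C^2$ or $C^3$ regularity.

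We show that what matters is whether the objective depends on $\beta$ through scalar linear predictors. We call *convex linear model* a problem of the form
$$\min_{\beta\in\mathbb R^p}\ \Phi(\beta,\lambda)=\sum_{i=1}^m w_i(\lambda)\,\varphi_i\big(a_i(\lambda)^\top\beta+b_i(\lambda)\big),\tag{2}$$
where each $\varphi_i$ is a convex function of one variable. For fixed $\lambda$ this is a monotropic program (Rockafellar, 1984). The class contains every estimator in the experiments of Bertrand et al. (2022), and many others (Table 1).

**Table 1.** Examples of convex linear models. The losses $\ell_i$ are arbitrary convex functions.

| Inner problem | Terms | Where $\lambda$ enters |
|---|---|---|
| $\ell_1$ or elastic net penalty | $\ell_i(X_{i:}\beta)$, $\lvert\beta_j\rvert$, $\beta_j^2$ | weights $e^{\lambda_k}$ |
| Adaptive penalties, sample reweighting | same | weights $e^{s_i^\top\lambda}$ |
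| Dual SVM | squares, a linear term, $\iota_{[0,1]}(e^{-\lambda}\beta_j)$ | rows $a_i$ |
| Learned features or analysis operator | $\ell_i(X_{i:}(\lambda)\beta)$, $\lvert D_{j:}(\lambda)\beta\rvert$ | rows $a_i$ |
| Linear constraints | $\iota_{(-\infty,0]}(a_i^\top\beta+b_i)$ | $a_i$ and $b_i$ |

*Contributions.*

- We prove that the minimum-norm solution of (2) is differentiable almost everywhere whenever it exists and $w_i,a_i,b_i$ are analytic (Theorem 7).
- We show that its Jacobian satisfies an implicit differentiation system almost everywhere (Theorem 11). Under a mild condition on each $\varphi_i$, the hypergradient of a unique solution can be computed from approximate solutions, without identifying the support (Theorem 13).
- For a regularization weight, every arc of the path is at most $K$ times longer than its chord, where $K$ depends only on the rows $a_i$ (Theorem 14).
- We answer the question for Problem (1) in the negative: its path can be nowhere differentiable (Theorem 16). We also show that "analytic" cannot be weakened to "$C^\infty$" in Theorem 7 (Proposition 17).

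*General notation.* The norm is Euclidean, $\odot$ is the entrywise product, and "null" means of Lebesgue measure zero. The matrix $A(\lambda)$ has rows $a_i(\lambda)^\top$, and $A_I$ consists of the rows indexed by $I$. A map $F$ is *calm* at $\lambda_0$ if $\|F(\lambda)-F(\lambda_0)\|=O(\|\lambda-\lambda_0\|)$. Differentiable always means Fréchet differentiable. A vector $z$ *conforms* to $x$ if $z_ix_i>0$ whenever $z_i\neq0$.

*Convex analysis.* We write $\iota_S$ for the indicator function of $S$, and $\partial\varphi$, $\varphi^*$, $\operatorname{prox}_\varphi$ for the subdifferential, conjugate and proximal operator. A convex $\varphi$ is *twice differentiable* at an interior point $u$ of its domain if all $q\in\partial\varphi(u')$ satisfy $q=\varphi'(u)+\varphi''(u)(u'-u)+o(|u'-u|)$. By Lebesgue's theorem on monotone functions, this holds at almost every point of the domain.

## 2 Related Work

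*Explicit paths.* Piecewise quadratic losses with piecewise linear penalties have piecewise linear paths (Rosset and Zhu, 2007), possibly with exponentially many pieces (Mairal and Yu, 2012). Gebken et al. (2021) give sufficient conditions for local smoothness with piecewise differentiable penalties.

*General sufficient conditions.* Three arguments are commonly used to obtain almost everywhere differentiability.

1. Strong convexity or a restricted injectivity condition makes the solution Lipschitz (see Berk et al., 2023; Smulansky et al., 2026), and Rademacher's theorem applies.
2. A path definable in an o-minimal structure is piecewise $C^1$ (van den Dries and Miller, 1996). This covers the usual closed-form losses, including the logistic loss.
3. Solutions are differentiable for almost every linear tilt of the objective (Mignot, 1976). This says nothing about a prescribed low-dimensional family.

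Theorem 7 is not covered by these arguments. Its paths can have a dense set of jumps or a Cantor part.

*Non-smooth differentiation.* Derivative formulas valid for almost every response vector are known for the generalized Lasso (Tibshirani and Taylor, 2012), and for definable partly smooth penalties under restricted injectivity (Vaiter et al., 2017). Bolte et al. (2021) remove non-degeneracy by using conservative Jacobians, under path differentiability and invertibility. Bolte et al. (2022) and Grazzi et al. (2024) analyze approximate differentiation of non-smooth contractions. Theorems 11 and 13 assume neither invertibility nor contraction.

*Pathological paths.* Smooth convex programs can have badly behaved central paths (Gilbert et al., 2005) and Tikhonov paths of infinite length (Bolte and Pauwels, 2022). Theorem 16 is in the same spirit. Theorem 14 shows that the latter pathology does not occur for linear models.

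*Tools.* Conformal decompositions are due to Rockafellar (1969). Exchanging a conformal vector between two optimal solutions is a classical device in sensitivity and proximity analysis (Granot and Veinott, 1985; Hochbaum and Shanthikumar, 1990). Lemma 6 is a variant of the Denjoy-type theorems in Saks (1937, Ch. IX).

## 3 Differentiating Convex Linear Models

### 3.1 Theoretical Framework

Let $\Lambda\subset\mathbb R^r$ be open.

**Assumption 1** *(Convex terms, analytic coefficients).* Each $\varphi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The maps $w_i>0$, $a_i$ and $b_i$ are real analytic on $\Lambda$.

**Assumption 2** *(Existence).* For each $\lambda\in\Lambda$, the minimum in (2) is finite and attained.

From now on $\hat\beta(\lambda)$ is the solution of smallest norm, and $\hat u=A\hat\beta+b$.

**Definition 3** *(Certificate).* A certificate at $\lambda$ is a vector $q\in\mathbb R^m$ such that
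$$q_i\in\partial\varphi_i(\hat u_i)\ \text{ for all } i,\qquad A^\top(w\odot q)=0.\tag{3}$$

Let $q$ be a certificate and $u=A\beta+b$. Then
$$\Phi(\beta,\lambda)-\Phi(\hat\beta,\lambda)=\sum_i w_i\,[\varphi_i(u_i)-\varphi_i(\hat u_i)-q_i(u_i-\hat u_i)],$$
and every term is non-negative. Hence
$$\beta\text{ is a solution}\iff u_i\text{ lies in the interval }(\partial\varphi_i)^{-1}(q_i)\text{ for all }i.\tag{4}$$

**Assumption 4** *(Optimality conditions).* A certificate exists at each $\lambda\in\Lambda$.

This follows from Assumption 2 if each $\varphi_i$ is finite-valued or polyhedral. It also follows if some $\beta$ puts every $u_i$ in the relative interior of $\operatorname{dom}\varphi_i$ (Rockafellar, 1970, Thms. 23.8 and 23.9). Theorem 7 does not need it.

In the proofs we add to (2) the $p$ terms with $\varphi=0$, $w=1$, $b=0$ and rows the canonical basis vectors. This changes nothing, and ensures that $A$ contains the identity as a submatrix.

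We use three classical facts.

- **(F1)** Any map on $\Lambda$ is differentiable at almost every point where it is calm (Stepanov; Federer, 1969, 3.1.9).
- **(F2)** Almost every point of an arbitrary set $E\subset\mathbb R^r$ is a point of outer density one of $E$ (Lebesgue).
- **(F3)** If $F:\Lambda\to\mathbb R$ is differentiable almost everywhere and $N\subset\mathbb R$ is null, then $\nabla F=0$ almost everywhere on $F^{-1}(N)$. This is due to Serrin and Varberg (1969) for $r=1$, and follows by Fubini's theorem in general.

The next two lemmas are proved in Appendix A.

**Lemma 5** *(Analytic circuits).* Let $A$ be an analytic matrix-valued map on $\Lambda$. Up to a null set, $\Lambda$ is covered by countably many open balls $U$ with the following properties.

1. Every row submatrix of $A$ has constant rank on $U$.
2. There is a finite family $\mathcal Z=-\mathcal Z$ of non-vanishing maps $z=Ad_z$, called *circuits*. Each $d_z$ is analytic, and the sign vector of each $z$ is constant on $U$.
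3. For $\lambda\in U$, every $x\in\operatorname{range}A(\lambda)$ can be written $x=\sum_z\alpha_zz(\lambda)$ with $\alpha_z\ge0$, where $z(\lambda)$ conforms to $x$ whenever $\alpha_z>0$.

If $A$ is constant, one constant family works on all of $\Lambda$.

**Lemma 6** *(One-sided bounds on a cone).* Let $g$ be any real function on an open subset of $\mathbb R^r$. Consider the points $\lambda_0$ for which there are a non-empty open cone $\Gamma$ and a constant $C$ such that
$$\pm\big(g(\lambda)-g(\lambda_0)\big)\le C\|\lambda-\lambda_0\|\quad\text{for all }\lambda\in\lambda_0\pm\Gamma\text{ near }\lambda_0,$$
for both choices of sign. Then $g$ is differentiable at almost all of these points.

### 3.2 Differentiability of the Path

**Theorem 7** *(Almost everywhere differentiability).* Under Assumptions 1 and 2, the map $\hat\beta$, and hence $\mathcal L$, is differentiable at almost every point of $\Lambda$.

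The proof splits each increment of the path into circuits. Circuits whose cost changes to first order in $\lambda$ move monotonically, and Lemma 6 controls them. Fast motion along any other circuit forces the certificate to be almost constant on its support. Analyticity then confines the base point to a null set.

**Proof.** *Step 0: reduction to Assumption 4.* Form the matrix with a row $(a_i^\top,b_i-s)$ for each finite endpoint $s$ of each $\operatorname{dom}\varphi_i$, and the further row $(0,1)$. On a ball given by Lemma 5 for this matrix, the set of sign vectors of its range is constant, because the same coefficients $\alpha_z$ give the same signs at every $\lambda$.

Let $Q(\lambda)$ be the polyhedron of those $\beta$ for which every $u_i$ lies in the closure of $\operatorname{dom}\varphi_i$. On such a ball, the set of pairs $(i,s)$ with $u_i=s$ throughout $Q(\lambda)$ therefore does not depend on $\lambda$. For these pairs, replace $\varphi_i$ by $\iota_{\{s\}}$. This changes $\Phi$ only by a finite function of $\lambda$. A relative interior point of $Q(\lambda)$ now puts every $u_i$ in the relative interior of its domain, so certificates exist.

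The statement is local. We may thus work on a ball $U$ of Lemma 5 for $A$, and fix an arbitrary certificate $q(\lambda)$ at each point. No measurability of $q$ is needed.

*Step 1: large circuits.* Fix $\lambda_0\in U$. For $\lambda$ near $\lambda_0$, write $h=\|\lambda-\lambda_0\|$ and $\Delta\beta=\hat\beta(\lambda)-\hat\beta(\lambda_0)$, and define $\Delta u$, $\Delta q$ likewise. Constants $C,c>0$ may depend on $\lambda_0$ but not on $\lambda$. Define the analytic functions
$$\mu(\lambda)=A(\lambda)^\top\big(w(\lambda)\odot q(\lambda_0)\big),\qquad P_z(\lambda)=\mu(\lambda)^\top d_z(\lambda)=\sum_iw_i(\lambda)z_i(\lambda)q_i(\lambda_0).$$
They vanish at $\lambda_0$. If $M$ is the Jacobian of $\mu$ at $\lambda_0$, then $\nabla P_z(\lambda_0)=M^\top d_z(\lambda_0)$. By (3) at $\lambda$,
$$\sum_iw_i(\lambda)z_i(\lambda)\,\Delta q_i=-P_z(\lambda).\tag{5}$$
Apply Lemma 5 to $A(\lambda)\Delta\beta$. Since $A$ is injective,
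$$\Delta\beta=\sum_z\alpha_zd_z(\lambda),\qquad \Delta u=A(\lambda)\Delta\beta+O(h)=\sum_z\alpha_zz(\lambda)+O(h),\tag{6}$$
and neither sum has cancellation in any coordinate.

Call $z$ *large* if $\alpha_z>K_0h$. We claim that, for a suitable constant $K_0$, every large $z$ satisfies
$$P_z(\lambda)<0,\qquad \operatorname{sign}(z_i)\Delta u_i\ge c\,\alpha_z,\qquad|\Delta q_i|\le C|P_z(\lambda)|\qquad(i\in\operatorname{supp}z).\tag{7}$$
The second inequality follows from (6) when $K_0$ is big enough. By monotonicity of $\partial\varphi_i$, all terms on the left of (5) are then non-negative. This gives the third inequality and $P_z(\lambda)\le0$.

Suppose that $P_z(\lambda)=0$. Then $\Delta q_i=0$ on $\operatorname{supp}z$. By (4), for small $t>0$, the point $\hat\beta(\lambda_0)+td_z(\lambda_0)$ is a solution at $\lambda_0$, and $\hat\beta(\lambda)-td_z(\lambda)$ is a solution at $\lambda$. Minimality of the norms gives
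$$\hat\beta(\lambda_0)^\top d_z(\lambda_0)\ge0\ge\hat\beta(\lambda)^\top d_z(\lambda).$$
Hence $\alpha_z\|d_z(\lambda)\|^2\le\Delta\beta^\top d_z(\lambda)\le Ch$, with $C$ independent of $K_0$. This is impossible for $K_0$ big enough, which proves (7).

*Step 2: non-neutral circuits.* Call $z$ *neutral* if $\nabla P_z(\lambda_0)=0$. Let $\Pi(\lambda)$ be the orthogonal projector onto the orthogonal complement of $\{d_z(\lambda):z\text{ neutral}\}$. Discarding a null set of $\lambda_0$, we may assume that every subfamily of the $d_z$ has constant rank near $\lambda_0$. Then $\Pi$ is analytic near $\lambda_0$, and $\Pi(\lambda_0)M=M$.

Choose a unit vector $e\in\mathbb R^r$ with $e^\top\nabla P_z(\lambda_0)\ne0$ for all non-neutral $z$. Take a narrow open cone $\Gamma$ around $e$. For non-neutral $z$ and $\lambda\in\lambda_0\pm\Gamma$ near $\lambda_0$, the number $P_z(\lambda)$ then has the sign of $\pm e^\top\nabla P_z(\lambda_0)$.

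Let $v$ be a rational vector close to $Me$, and set $g_v=v^\top\Pi\hat\beta$. By (6),
$$\Delta g_v=\sum_{z\text{ non-neutral}}\alpha_z\,v^\top\Pi(\lambda)d_z(\lambda)+O(h).$$
Each factor $v^\top\Pi(\lambda)d_z(\lambda)$ is close to $e^\top\nabla P_z(\lambda_0)$. Large circuits have $P_z(\lambda)<0$, and the others contribute $O(h)$. Therefore
$$\pm\Delta g_v\le Ch-c\sum_{z\text{ non-neutral}}\alpha_z\qquad(\lambda\in\lambda_0\pm\Gamma).\tag{8}$$

The function $g_v$ is determined by $v$ and a subset of $\mathcal Z$, so only countably many such functions occur as $\lambda_0$ varies. By Lemma 6, after discarding another null set, $g_v$ is differentiable at $\lambda_0$ for all rational $v$ near $Me$. This has two consequences.

First, (8) gives $\alpha_z=O(h)$ for non-neutral $z$ when $\lambda\in\lambda_0\pm\Gamma$. Thus $\Delta u_i=O(h)$ unless $i$ is in the support of a large neutral circuit. For a neutral circuit $P_z(\lambda)=O(h^2)$, so (7) yields
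$$|\Delta u_i|\le Ch\quad\text{or}\quad|\Delta q_i|\le Ch^2,\qquad\text{for each }i\text{ and each }\lambda\in\lambda_0\pm\Gamma\text{ near }\lambda_0.\tag{9}$$

Second, these vectors $v$ span $\mathbb R^p$. Hence $\Pi(\lambda)\Delta\beta=O(h)$ for *all* $\lambda$ near $\lambda_0$. Since $\Pi(\lambda_0)M=M$, we have $\mu(\lambda)=\Pi(\lambda)\mu(\lambda)+O(h^2)$. It follows that
$$\sum_z\alpha_zP_z(\lambda)=\mu(\lambda)^\top\Delta\beta=O\big(h^2(1+\|\Delta\beta\|)\big).$$
The terms of large circuits are negative, and the others are $O(h^2)$. So, for all $\lambda$ near $\lambda_0$,
$$\alpha_z|P_z(\lambda)|\le Ch^2(1+\|\Delta\beta\|)\quad\text{for every large }z.\tag{10}$$

*Step 3: fast motion freezes the certificate.* Suppose that $\lambda_0$ has not been discarded and that $\hat\beta$ is not calm at $\lambda_0$. Take $\lambda_n\to\lambda_0$ with $\|\Delta\beta(\lambda_n)\|/h_n\to\infty$. Along a subsequence, one circuit $z$ always has the biggest coefficient in (6), so that $\alpha_z\ge c\|\Delta\beta(\lambda_n)\|$. This circuit is eventually large, and (10) gives $P_z(\lambda_n)=o(h_n)$. Write $s_i=\operatorname{sign}(z_i)$. By (7),
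$$s_i\Delta u_i(\lambda_n)/h_n\to+\infty,\qquad\Delta q_i(\lambda_n)=o(h_n)\qquad(i\in\operatorname{supp}z).$$

Now let $\lambda\in\lambda_0\pm\Gamma$ with $h\le h_n$, and let $i\in\operatorname{supp}z$. There are two cases.

- If $s_i\hat u_i(\lambda)<s_i\hat u_i(\lambda_n)$, monotonicity gives $s_i\Delta q_i(\lambda)\le s_i\Delta q_i(\lambda_n)=o(h_n)$.
- Otherwise the first alternative in (9) fails for big $n$, so $|\Delta q_i(\lambda)|\le Ch_n^2$.

Every term on the left of (5) is thus at most $o(h_n)$, uniformly over these $\lambda$. Taking $\lambda=\lambda_0\pm h_ne$ shows that $e^\top\nabla P_z(\lambda_0)=0$, so $z$ is neutral. The sum in (5) is then $O(h_n^2)$, which bounds each term from below as well. We obtain
$$\sup\big\{|\Delta q_i(\lambda)|:\ \lambda\in\lambda_0+\Gamma,\ h\le h_n,\ i\in\operatorname{supp}z\big\}=o(h_n).\tag{11}$$

*Step 4: such points form a null set.* The analytic function $P_z$ vanishes at $\lambda_0$ but not at $\lambda_n$. Hence there is a multi-index $\nu$ with $\partial^\nu P_z(\lambda_0)=0$ and $\xi:=\nabla\partial^\nu P_z(\lambda_0)\ne0$. Define
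$$G_{z,\nu}(\lambda)=\sum_i\partial^\nu(w_iz_i)(\lambda)\;q_i(\lambda),$$
a function whose definition does not involve the base point. We have $G_{z,\nu}(\lambda_0)=0$. By (11), uniformly for $\lambda\in\lambda_0+\Gamma$ with $h\le h_n$,
$$G_{z,\nu}(\lambda)=\partial^\nu P_z(\lambda)+o(h_n)=\xi^\top(\lambda-\lambda_0)+o(h_n).$$

Choose a closed ball $\mathcal B$ that lies in $\Gamma$ and in the unit ball, and is disjoint from $\xi^\perp$. For big $n$, the function $G_{z,\nu}$ has no zero in $\lambda_0+h_n\mathcal B$. So $\lambda_0$ belongs to $\{G_{z,\nu}=0\}$ without being a point of outer density one of this set.

There are countably many pairs $(z,\nu)$, so by (F2) such points form a null set. Thus $\hat\beta$ is calm almost everywhere, and (F1) concludes. ∎

**Corollary 8.** Under Assumptions 1, 2 and 4, the minimum-norm certificate $\hat q$ is differentiable almost everywhere.

**Proof.** By the Fenchel–Young inequality, the certificates are the minimizers of $\sum_iw_i(\varphi_i^*(q_i)-b_iq_i)$ subject to $A^\top(w\odot q)=0$. This problem has the form (2) in the variable $q$. ∎

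**Remark 9.** It suffices that the coefficients be analytic on an open set of full measure. This covers, for instance, features produced by a ReLU network with parameters $\lambda$.

### 3.3 Hypergradient Computation: Exact Solutions

**Definition 10** *(Flat, curved and singular points).* A point $u\in\operatorname{dom}\varphi$ is *flat* if $\varphi$ is affine near $u$. It is *curved* if $\varphi$ is twice differentiable at $u$ with $\varphi''(u)>0$. Otherwise it is *singular*. The function $\varphi$ is *regular* if its singular points form a null set.

*Examples.* Piecewise analytic, definable and strongly convex functions are all regular. Regularity fails only if $\varphi''$ vanishes on a set of positive measure outside the intervals where $\varphi$ is affine. It is a property of each univariate function, and does not involve the design or the solution.

We call an index $i$ flat, curved or singular according to the type of $\hat u_i$. For fixed vectors $\beta$ and $q$, define
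$$B(\beta)=\partial_\lambda[A(\lambda)\beta+b(\lambda)]\in\mathbb R^{m\times r},\qquad M(q)=\partial_\lambda[A(\lambda)^\top(w(\lambda)\odot q)]\in\mathbb R^{p\times r}.$$

**Theorem 11** *(Implicit formula).* Suppose Assumptions 1, 2 and 4 hold. Fix null sets $N_i$ containing the points of $\operatorname{dom}\varphi_i$ where $\varphi_i$ is not twice differentiable. Let $I=\{i:\hat u_i\in N_i\}$, and let $P$ be the orthogonal projector onto $\ker A_I$. Let $D$ be diagonal, with $D_{ii}=w_i\varphi_i''(\hat u_i)$ for $i\notin I$ and $D_{ii}=0$ for $i\in I$. Then, for almost every $\lambda$ and every certificate $q$,
$$\big(A\hat{\mathcal J}+B(\hat\beta)\big)_{I}=0,\qquad P\Big(A^\top D\big(A\hat{\mathcal J}+B(\hat\beta)\big)+M(q)\Big)=0.\tag{12}$$
If each $\varphi_i$ is regular and $N_i$ is its singular set, the following also hold almost everywhere.

1. Where (2) has a unique solution, $\hat{\mathcal J}$ is the only solution of (12).
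2. If $A$ and $b$ are constant, then $\hat{\mathcal J}=-(PA^\top DAP)^+M(q)$, with or without uniqueness. Here $^+$ denotes the pseudo-inverse.

**Proof.** The first equation says that $\nabla\hat u_i=0$ for $i\in I$. This follows from Theorem 7 and (F3).

For the second, fix a point $\lambda_0$ of differentiability in a ball of Lemma 5, and keep its index set $I$. The projector $P(\lambda)$ onto $\ker A_I(\lambda)$ is analytic. Take certificates $q(\lambda)$ with $q(\lambda_0)=q$. Set $\bar q_i(\lambda)=q_i(\lambda)$ for $i\notin I$, and $\bar q_i(\lambda)=q_i$ for $i\in I$. Since $P(\lambda)a_i(\lambda)=0$ for $i\in I$,
$$P(\lambda)\,A(\lambda)^\top\big(w(\lambda)\odot\bar q(\lambda)\big)=0.$$
The vector to the right of $P(\lambda)$ vanishes at $\lambda_0$. For $i\notin I$, the function $\bar q_i$ is differentiable at $\lambda_0$ with gradient $\varphi_i''(\hat u_i)\nabla\hat u_i$. Differentiating gives the second equation.

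In the regular case, the columns of solutions of the homogeneous system range over
$$V=\{d:a_i^\top d=0\text{ for all non-flat }i\}.$$
By (4), $\hat\beta+td$ is a solution of (2) for $d\in V$ and small $|t|$. Uniqueness therefore forces $V=\{0\}$, which proves claim 1.

In general, minimality of the norm gives $\hat\beta\perp V$. If $A$ is constant, only finitely many subspaces $V$ occur. By (F3) with $N=\{0\}$, the columns of $\hat{\mathcal J}$ are then orthogonal to $V$ almost everywhere. With $B=0$, this identifies $\hat{\mathcal J}$ as the minimum-norm solution of (12), which is claim 2. ∎

**Remark 12.** Take $f=\sum_i\ell_i(X_{i:}\beta)$ with $C^2$ convex losses and the penalty $e^\lambda\|\beta\|_1$. With $S=\operatorname{supp}\hat\beta$, system (12) reads
$$\hat{\mathcal J}_{S^c}=0,\qquad\nabla^2_{S,S}f(\hat\beta)\,\hat{\mathcal J}_S=-e^\lambda\operatorname{sign}\hat\beta_S.$$
This is the formula of Bertrand et al. (2022). For almost every $\lambda$, any solution of their adjoint system thus gives the true hypergradient, even if the problem is degenerate or the matrix is singular.

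### 3.4 Hypergradient Computation: Approximate Solutions

An approximate solution need not reveal $I$, and $\varphi_i''$ may be discontinuous everywhere. Algorithm 1 avoids both difficulties by using secant slopes of the proximal operators. It solves one linear system, whatever the value of $r$.

> **Algorithm 1: Secant implicit differentiation**
>
> **Input:** $\lambda$, an approximate pair $(\beta,q)$, a window $\eta\in(0,1]$.
>
> 1. Set $\zeta=A\beta+b+q$ and $s_i=\big(\operatorname{prox}_{\varphi_i}(\zeta_i+\eta)-\operatorname{prox}_{\varphi_i}(\zeta_i-\eta)\big)/(2\eta)$.
> 2. Set $\kappa_i=0$ if $s_i=1$, and $\kappa_i=(1-s_i+\eta)/(s_i+\eta)$ otherwise.
> 3. With $D=\operatorname{diag}(w\odot\kappa)$, solve $A^\top DA\,v=\nabla\mathcal C(\beta)$.
>
> **Return** $-\big(A^\top DB(\beta)+M(q)\big)^\top v$.

**Theorem 13** *(Convergence without identification).* Suppose Assumptions 1, 2 and 4 hold and each $\varphi_i$ is regular. At almost every $\lambda$ where (2) has a unique solution, the following holds. Let $\|\beta-\hat\beta\|+\|q-\hat q\|\le\epsilon$, with $\eta\to0$ and $\epsilon/\eta\to0$. Then $A^\top DA$ is eventually invertible, and the output of Algorithm 1 converges to $\nabla\mathcal L(\lambda)$.

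The proof is in Appendix B. With smooth losses and one penalty term per coordinate, as in (1), the certificate is unique. A suitable $q$ is then read from the derivatives of the losses at $\beta$, so any convergent inner solver can be used.

### 3.5 Length of the Path

Differentiability alone does not ensure that $\mathcal L$ is the integral of its hypergradient. We now address this point for ordinary regularization weights.

**Theorem 14** *(Arc and chord).* Suppose Assumptions 1, 2 and 4 hold, $A$ and $b$ are constant, and each $w_i$ is one of $1,e^{\lambda_1},\dots,e^{\lambda_r}$. There is a constant $K$, depending only on $A$, with the following property. For all points $\lambda^0,\dots,\lambda^N$ ordered along a segment of $\Lambda$ parallel to an axis,
$$\sum_{l=1}^N\|\hat\beta(\lambda^l)-\hat\beta(\lambda^{l-1})\|\le K\,\|\hat\beta(\lambda^N)-\hat\beta(\lambda^0)\|.\tag{13}$$
If in addition each $\varphi_i$ is regular and the solution is unique for every $\lambda$, then $\hat\beta$ is absolutely continuous on every such segment and belongs to $W^{1,1}_{\rm loc}(\Lambda)$.

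The proof is in Appendix C. In the second case, the hypergradient at a randomly perturbed $\lambda$ (with a smooth, compactly supported density) is an unbiased estimate of the gradient of the smoothed outer objective.

**Remark 15** *(Sharpness).* On a compact interval, any positive, continuous, strictly decreasing function $\beta_j(\lambda)$ is the path of $\ell_j(\beta)+e^\lambda|\beta|$, where $\ell_j'(\beta_j(\lambda))=-e^\lambda$. With two such coordinates, every continuous function of bounded variation occurs as $\hat\beta_1-\hat\beta_2$. This includes the Cantor function. So bounded variation cannot be improved, and regularity cannot be dropped from the second claim.

## 4 Counterexamples

### 4.1 General Smooth Convex Losses

Theorem 7 fails as soon as one term may be an arbitrary convex function of two linear forms.

**Theorem 16** *(Arbitrary continuous paths).* Let $\psi:[\lambda_-,\lambda_+]\to(0,\infty)$ be continuous. There is a strictly convex $C^\infty$ function $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient such that, for all $\lambda\in[\lambda_-,\lambda_+]$, the unique minimizer of $f(\beta)+e^\lambda\|\beta\|_1$ has positive entries and satisfies $\hat\beta_2(\lambda)=\psi(\lambda)$.

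**Proof.** Fix $R>e^{\lambda_+}+\max\psi$. Define $\theta(R-e^\lambda)=\psi(\lambda)$, and extend $\theta$ continuously to $\mathbb R$ by constants. Mollification gives smooth functions $\theta_k$, with bounded derivatives of every order, such that $\|\theta_k-\theta\|_\infty\le1/k$.

Let $\rho$ be the $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\rho''(s)=e^{-s-1/s}$ for $s>0$. Then $0\le\rho'\le1$. Set
$$Q_k(x,y)=\rho\big(y-\theta_k(x)-1/k\big)+\rho\big(\theta_k(x)-y-1/k\big).$$
Each $Q_k$ is non-negative, vanishes on the graph of $\theta$, and has bounded derivatives of every positive order. Moreover, $\nabla^2Q_k\succeq-2\|\theta_k''\|_\infty\operatorname{diag}(1,0)$.

Choose $\varepsilon_k>0$ so that $\varepsilon_k\|\theta_k''\|_\infty\le2^{-k-2}$ and all derivatives of $\varepsilon_kQ_k$ of orders $1$ to $k$ are bounded by $2^{-k}$. Then
$$F(x,y)=\tfrac12(x-R)^2+\sum_{k\ge1}\varepsilon_kQ_k(x,y)$$
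is $C^\infty$, has bounded Hessian, and satisfies $\nabla^2F\succeq\frac12\operatorname{diag}(1,0)$. It is strictly convex on non-vertical lines. It is also strictly convex on vertical lines, since $\partial_y^2F>0$ whenever $y\ne\theta(x)$.

The minimizer of $F(x,y)+e^\lambda x$ is $(R-e^\lambda,\psi(\lambda))$. Let $f(\beta)=F(\beta_1+\beta_2,\beta_2)$. The point $(R-e^\lambda-\psi(\lambda),\psi(\lambda))$ minimizes $f+e^\lambda(\beta_1+\beta_2)$ and has positive entries. Since $\|\beta\|_1\ge\beta_1+\beta_2$ with equality there, it also minimizes $f+e^\lambda\|\cdot\|_1$. ∎

Take for $\psi$ a positive nowhere differentiable function. The path and the hold-out loss $\mathcal L=\hat\beta_2^2$ are then nowhere differentiable on the interval. This instance of (1) has a unique, non-degenerate solution with constant support. Among the standing assumptions in Section 3.1 of Bertrand et al. (2022), it violates only restricted injectivity.

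### 4.2 Smooth Dependence on the Hyperparameter

**Proposition 17.** For every $\delta>0$, there are a strictly convex $\ell:\mathbb R\to\mathbb R$ and a $C^\infty$ weight $w:\mathbb R\to[1,2]$ such that the minimizer of $\ell(\beta)+w(\lambda)|\beta|$ is non-differentiable on a subset of $[0,1]$ of measure at least $1-\delta$.

**Proof.** Build a Cantor set $E\subset[0,1]$ of measure at least $1-\delta$ by repeatedly removing middle intervals. Each point of $E$ lies in an interval of length at most $2^{1-k}$ that contains a gap of generation $k$. Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$ with zero set $E$.

Choose numbers $t_k$ strictly decreasing to $0$ such that $\chi$ exceeds $t_k$ somewhere in each gap of generation $k$. Let $\omega$ be an increasing homeomorphism of $\mathbb R$ with $\omega(0)=0$ and $\omega(t_k)=1/k$. With $\ell'=\omega^{-1}-2$ and $w=2-\chi$, the minimizer is $\omega(\chi(\lambda))$. It vanishes on $E$, and exceeds $1/k$ somewhere within distance $2^{1-k}$ of each point of $E$. ∎

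## 5 Conclusion

The hypergradient of a non-smooth convex problem can fail to exist anywhere, even with a smooth strictly convex loss. For convex linear models with analytic coefficients it exists almost everywhere, and non-degeneracy plays no role in its computation at almost every point. Our results give no convergence rates, and the constant in Theorem 14 may be very large. They also leave open whether Theorem 7 extends to arbitrary convex losses combined with structured non-separable penalties, such as the group Lasso.

## Appendix A. Additional Lemmas

### A.1 Proof of Lemma 5

On each connected component of $\Lambda$, a minor of $A$ is either identically zero or has a null zero set. Outside these null sets, every row submatrix has locally constant rank. Fix such a point $\lambda_0$. The projector onto the kernel of a row submatrix is analytic near $\lambda_0$, since it equals $\mathrm{Id}-R^\top(RR^\top)^{-1}R$ for a basis $R$ of its rows.

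A non-zero vector of a subspace is *elementary* if its support is minimal. It is determined by its support up to a scalar. Every vector of the subspace is a sum of elementary vectors that conform to it (Rockafellar, 1969).

The vectors of $\operatorname{range}A(\lambda)$ supported in $S$ form a space of dimension $\operatorname{rank}A-\operatorname{rank}A_{S^c}$. Hence the minimal supports are constant near $\lambda_0$. For each minimal support $S$, choose $d$ such that $A(\lambda_0)d$ has support $S$, and let $d(\lambda)$ be the projection of $d$ onto $\ker A_{S^c}(\lambda)$. On a small ball, $\pm A(\lambda)d(\lambda)$ are elementary vectors with support $S$ and constant signs. These maps form $\mathcal Z$, and countably many such balls suffice. ∎

### A.2 Proof of Lemma 6

We use the theorem of Chabrillac and Crouzeix (1987): a real function on $\mathbb R^r$ that is non-decreasing in each variable is differentiable almost everywhere.

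Let $\lambda_0$ be as in the statement. Shrink $\Gamma$ so that it is convex, and choose a rational invertible matrix $R$ with columns in $-\Gamma$. Put $y_0=R^{-1}\lambda_0$. For a big integer $n$, the function $\tilde g(y)=g(Ry)+n\sum_ky_k$ satisfies
$$\tilde g(y)\ge\tilde g(y_0)\ \text{ if }y\ge y_0,\qquad\tilde g(y)\le\tilde g(y_0)\ \text{ if }y\le y_0,$$
for all $y$ in some open rational ball $O\ni y_0$. The order is coordinatewise. Choose an integer $n'>|\tilde g(y_0)|$.

There are countably many tuples $(R,n,O,n')$. Fix one, and let $E$ be the set of all $y_0\in O$ with these properties. Let $\bar g$ be $\tilde g$ clipped to $[-n',n']$, and define
$$g_-(y)=\sup\{\bar g(x):x\in E,\ x\le y\},\qquad g_+(y)=\inf\{\bar g(x):x\in E,\ x\ge y\},$$
with $\sup\emptyset=-n'$ and $\inf\emptyset=n'$. Both functions are non-decreasing in each variable. On $O$ we have $g_-\le\bar g\le g_+$, with equalities on $E$.

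At almost every point of $E$, both $g_-$ and $g_+$ are differentiable. Their gradients agree there, because $g_+-g_-$ has a local minimum. So $\bar g$ is differentiable at that point. Since $|\bar g|<n'$ there, $\bar g=\tilde g$ nearby. ∎

## Appendix B. Proof of Theorem 13

By Theorem 7, Corollary 8 and (F3), we may assume the following at $\lambda$.

- The maps $\hat\beta$ and $\hat q$ are differentiable.
- Every singular index has $\nabla\hat u_i=0$.
- With $\hat\zeta=\hat u+\hat q$, the map $\operatorname{prox}_{\varphi_i}$ is differentiable at $\hat\zeta_i$ whenever $\nabla\hat\zeta_i\ne0$.

We have $\hat u_i=\operatorname{prox}_{\varphi_i}(\hat\zeta_i)$ and $\zeta-\hat\zeta=o(\eta)$. So $s_i$ converges to the derivative of $\operatorname{prox}_{\varphi_i}$ at $\hat\zeta_i$ whenever that derivative exists.

*Invertibility.* The proximal operator is non-decreasing and 1-Lipschitz. Hence $s_i\in[0,1]$, and $s_i=1$ exactly when the operator is a translation on $[\zeta_i-\eta,\zeta_i+\eta]$. This window shrinks to $\hat\zeta_i$ and eventually contains it in its interior. Thus, eventually, $s_i=1$ if and only if $i$ is flat.

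Let $T$ be the set of non-flat indices. Then $\kappa_i\ge\eta/2$ on $T$ and $\kappa_i=0$ elsewhere. By uniqueness and (4), $A_T$ is injective. So $H=A^\top DA$ is invertible and $\|H^{-1}\|=O(1/\eta)$.

*Consistency.* Flat indices have $\nabla\hat q_i=0$. For $i\in T$, we claim that $\nabla\hat q_i/\kappa_i\to\nabla\hat u_i$.

- If $i$ is curved, then $\nabla\hat q_i=\varphi_i''(\hat u_i)\nabla\hat u_i$ and $s_i\to1/(1+\varphi_i''(\hat u_i))$. Hence $\kappa_i\to\varphi_i''(\hat u_i)>0$.
- If $i$ is singular and $\nabla\hat q_i=0$, both sides vanish.
- If $i$ is singular and $\nabla\hat q_i\ne0$, then $\nabla\hat\zeta_i\ne0=\nabla\hat u_i$. The proximal operator has derivative $0$ at $\hat\zeta_i$, so $s_i\to0$ and $\kappa_i\to\infty$.

*Conclusion.* The output is $\mathcal J^\top\nabla\mathcal C(\beta)$, with $\mathcal J=-H^{-1}(A^\top DB(\beta)+M(q))$. Differentiating (3) gives $\sum_iw_ia_i\nabla\hat q_i^\top+M(\hat q)=0$. The Jacobian of $\hat u$ is $A\hat{\mathcal J}+B(\hat\beta)$. Therefore
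$$\mathcal J-\hat{\mathcal J}=H^{-1}A_T^\top D_{TT}\,E+H^{-1}\big(M(\hat q)-M(q)\big),$$
where, for $i\in T$,
$$E_{i:}=\big(B(\hat\beta)-B(\beta)\big)_{i:}+\big(\nabla\hat q_i/\kappa_i-\nabla\hat u_i\big)^\top\longrightarrow0.$$
The second term of $\mathcal J-\hat{\mathcal J}$ is $O(\epsilon/\eta)$. For an injective matrix $A_T$, the matrices $(A_T^\top D'A_T)^{-1}A_T^\top D'$ are bounded uniformly over all positive diagonal $D'$ (Stewart, 1989). So the first term also tends to zero. ∎

## Appendix C. Proof of Theorem 14

Here the circuits are constant and (6) has no error term. Step 1 of the proof of Theorem 7 therefore holds with $K_0=0$, for any two points of the segment. Parametrize the segment by $t=\lambda_k$, fix certificates $q(t)$, and set
$$\pi(t)=\sum_{i:\ w_i=e^{\lambda_k}}q_i(t)\,a_i .$$
With base point $s$, we have $P_z(t)=(e^t-e^s)\,\pi(s)^\top d_z$.

*Length.* Let $s<t$, and let $z$ have a positive coefficient in the decomposition (6) of $\hat\beta(t)-\hat\beta(s)$. Apply (7) to $z$ with base point $s$, and to $-z$ with base point $t$. This gives
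$$\pi(s)^\top d_z<0\quad\text{and}\quad\pi(t)^\top d_z<0.$$

Consider the subsets of $\mathcal Z$ whose vectors $d_z$ lie in a common open half-space through the origin. For each of them, fix a vector $v$ with $v^\top d_z\ge\|d_z\|$ for all its members. This yields a finite set $\mathcal V$ depending only on $A$. Let $R\ge1$ bound the norms of its elements.

Label each $t$ by the vector $v\in\mathcal V$ attached to $\{z:\pi(t)^\top d_z<0\}$. If $s<t$ and either point has label $v$, then
$$\|\hat\beta(t)-\hat\beta(s)\|\le v^\top\big(\hat\beta(t)-\hat\beta(s)\big).\tag{14}$$

We show by induction on $n$ that (13) holds with constant $R^n$ when the intermediate points carry at most $n$ labels. The case $n=0$ is trivial. Otherwise, pick a label $v$ that occurs, and keep only the two endpoints and the points labeled $v$. Inequality (14) applies to each increment of this coarser sequence. The sum telescopes, so its length is at most $R$ times the chord. Between two consecutive kept points, at most $n-1$ labels occur, and the induction hypothesis applies. This proves (13) with $K=R^{|\mathcal V|}$.

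*Continuity.* Now assume uniqueness and regularity. Fix a base point $t_0$. Every $i$ with $\Delta u_i\ne0$ lies in the support of a circuit with positive coefficient. By (7),
$$\Delta u_i\ne0\ \Longrightarrow\ |\Delta q_i|\le C|t-t_0|.\tag{15}$$
By (13), the path is bounded on the segment. Let $\beta$ be a cluster point of $\hat\beta(t)$ as $t\to t_0$. By (15) and closedness of the graph of $\partial\varphi_i$, we have $q_i(t_0)\in\partial\varphi_i(a_i^\top\beta+b_i)$ for every $i$. So $\beta$ is a solution at $t_0$ by (4), and the path is continuous.

*Absolute continuity.* Write $\hat\beta=\gamma\circ\sigma$, where $\sigma$ is the continuous arc length function and $\gamma$ is 1-Lipschitz. By (F3) and regularity, almost every $s$ has two properties: $\gamma'(s)$ exists and has norm one, and $a_i^\top\gamma'(s)=0$ for every index that is singular at $\gamma(s)$.

Let $\sigma(t_0)$ be such a point $s$. By uniqueness and (4), the non-flat rows at $t_0$ form an injective matrix. So some curved index $i$ has $a_i^\top\gamma'(s)\ne0$. For $t$ near $t_0$, this gives $|\Delta\sigma|\le C|\Delta u_i|$. Since $\varphi_i''(\hat u_i)>0$, we also have $|\Delta u_i|\le C|\Delta q_i|$. By (15), $\sigma$ is calm at $t_0$.

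The points where $\sigma$ is not calm thus have a null image. A null set of calm points also has a null image, because it is a countable union of sets on which $\sigma$ is Lipschitz. So $\sigma$ is continuous and monotone and maps null sets to null sets. By the Banach–Zarecki theorem, $\sigma$ is absolutely continuous, and so is $\hat\beta$.

Finally, applying (13) one coordinate at a time shows that $\hat\beta$ is bounded on every compact box in $\Lambda$. Its partial derivatives are then integrable on the box, by (13) and Fubini's theorem. Together with absolute continuity on segments, this gives $\hat\beta\in W^{1,1}_{\rm loc}(\Lambda)$. ∎
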